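# Line-ups: How Many In-Distribution Examples Can Outliers Replace in Robust Out-of-Distribution Detection?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auxiliary outliers are cheap, and in-distribution (ID) examples are not. Chen et al. showed, in a Gaussian model, that outliers can replace some of the ID examples needed for robust out-of-distribution (OOD) detection. We determine the limit of this replacement for every class of detectors and every attack. Our setting is distribution-free and realizable: some member of the class accepts the ID data and rejects all perturbed outliers. Test OOD inputs are attacked draws from the auxiliary distribution, and the learner may output any set.

With $n$ ID examples and unlimited outliers, the best expected false negative rate at vanishing robust false positive rate lies between $(t-1)/(e(n+1))$ and $t/(n+1)$, for $n\ge t-2$. Here $t$ is a new parameter, the *line-up dimension*. A bounded attack can raise $t$ from at most 1 to the VC dimension. For any o-minimal architecture with $W$ parameters, $t\le 2W$ regardless of depth and attack. For finite pools that may contain ID data, we give an outlier mining algorithm. When there is no attack and outliers are the plentiful side, we prove for every class a lower bound that matches it up to constants and a factor $\log^2(1/\varepsilon)$, where $\varepsilon$ is the false positive rate.

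## 1 Introduction

An OOD detector should accept inputs that resemble its training data and reject the others, even after an attacker has perturbed them. A common approach trains on a large pool of auxiliary outliers [20]. The ATOM method of Chen, Li, Wu, Liang and Jha [7] mines this pool for informative examples and then trains against their perturbations.

The analysis of ATOM suggests that outliers can stand in for ID data. For a $d$-dimensional Gaussian, ball-shaped detectors and margin $\gamma$, it lowers the number of ID examples from about $d/\gamma^2$ to about $d/\gamma^4$. It uses $\exp(O(\gamma^4))$ outliers that surround the Gaussian. This raises a general question: *for a given model and a given attack, how many ID examples can outliers replace?*

The VC dimension does not answer it. Classes with the same VC dimension can behave in opposite ways, and the answer for one class can change with the attack.

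Our key idea is to ask whether an ID example can pass for an attacked outlier. Take an input that the attacker could turn into the ID example, and hide it in a line-up of real outliers. An observer who knows the other ID examples tries to pick it out. The number of ID examples that can all be hidden in this way determines the cost that no pool can remove.

Our **key contributions** are the following. They hold in the realizable setting of Section 2.

- We determine the ID sample complexity with unlimited outliers for every class and every attack. The bounds differ by a factor $e$ and an additive 1 in the dimension (Theorem 1).
- We identify the dimension combinatorially when there is no attack. We show that attacking only the outliers can multiply the ID cost by an arbitrarily large factor. We also bound the dimension by twice the parameter count for o-minimal models, under all attacks (Theorem 2).
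- We give a mining algorithm for finite, contaminated pools under any attack, with a nearly matching lower bound when there is no attack (Theorem 3). For deep narrow ReLU networks without attack, at a fixed false positive rate, this gives the trade-off up to constants (Corollary 4).

## 2 Preliminaries

A detector is identified with the set $A\subseteq\mathcal X$ that it accepts. Let $\mathcal H$ be a nonempty class of detectors. An attack assigns to each input $x$ a set $\Omega(x)\ni x$ of perturbed inputs. *No attack* means $\Omega(x)=\{x\}$. Write

$$A^\Omega=\{x:\Omega(x)\cap A\ne\emptyset\},\qquad \mathcal H^\Omega=\{h^\Omega:h\in\mathcal H\}.$$

**Robust out-of-distribution detection.** Let $P$ be the in-distribution and $U$ the outlier distribution. The false negative rate and the robust false positive rate are

$$\mathrm{FNR}(A)=1-P(A),\qquad \mathrm{FPR}(A)=U(A^\Omega).$$

The pair $(P,U)$ is an *instance with contamination $\nu$* if some $h^*\in\mathcal H$ has $\mathrm{FNR}(h^*)=0$ and $\mathrm{FPR}(h^*)\le\nu$. Unless stated otherwise, $\nu=0$. We take all distributions to be discrete, which avoids questions of measurability.

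A learner knows $\mathcal H$ and $\Omega$. It receives $n$ independent draws from $P$ and $N$ from $U$, may use randomness, and outputs any set $A$. It *achieves $(\delta,\varepsilon)$* if on every instance

$$\mathbb E\,\mathrm{FNR}(A)\le\delta\qquad\text{and}\qquad\mathbb E\,\mathrm{FPR}(A)\le\varepsilon .$$

The limit of what outliers can do is

$$F(n)=\sup_{\varepsilon>0}\ \inf\{\delta:\text{for some }N,\text{ some learner achieves }(\delta,\varepsilon)\}.$$

**Remark.** If the test OOD distribution satisfies $Q\le\Lambda U$, its robust FPR is at most $\Lambda$ times that of $U$. So $F(n)$ also covers every bounded shift. Unlike [7], we assume nothing about the shapes of $P$ and $U$, and we claim nothing for test distributions unrelated to $U$.

## 3 Method

**Method overview: a conceptual example.** Consider two classes of VC dimension $d$, with no attack. The first consists of all subsets of a fixed $d$-point set. A large pool shows which of these points to reject, so no ID example is needed. The second consists of all sets of at most $d$ points in an infinite domain. Here an unseen ID point looks just like an unseen outlier, however large the pool is. Line-ups measure this kind of confusion.

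### 3.1 Detection by Line-up

**The line-up game.** A *$(k,m)$-configuration* consists of points

$$z_1,\dots,z_k;\qquad x_1,\dots,x_k;\qquad y=(y_1,\dots,y_m)$$

such that $z_i\in\Omega(x_i)$ for every $i$, and some $h\in\mathcal H$ contains every $z_i$ and is disjoint from every $\Omega(y_j)$.

The *$i$-th line-up* is the list $x_i,y_1,\dots,y_m$ in uniformly random order. An *observer* is shown $i$, the tuple $z_{-i}=(z_j)_{j\ne i}$ and this line-up. It must name the position of $x_i$. A blind guess succeeds with probability $1/(m+1)$.

**From an observer to a detector.** Fix a randomized observer. Let $s_i(R,x,y)$ be the probability that it points to $x$ when shown $i$, a $(k-1)$-tuple $R$, and a random ordering of $x,y_1,\dots,y_m$. Given ID examples $S$, outliers $y$ and a threshold $\tau$, define

$$A=\bigcup_{i\le k}\ \bigcup_{R\in S^{k-1}}\big\{z:\ s_i(R,x,y)\ge\tau\text{ for every }x\text{ with }z\in\Omega(x)\big\}.\tag{1}$$

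Thus $z$ is accepted when every input from which an attacker could have produced it would stand out from the pool.

### 3.2 Decoy Training with Outlier Mining

For pools of a given size we use a more explicit learner.

**Training objective.** Take ID examples $S$, outliers $y=(y_1,\dots,y_m)$, and $k-1$ further outliers $w$, called *decoys*. We deliberately reward the model for accepting a perturbation of a decoy. Counting with multiplicity, set

$$f(h)=|S\cap h|+2\,|w\cap h^\Omega|-4\,|y\cap h^\Omega|,\qquad A=\bigcup\{h\in\mathcal H:f(h)\ge\max f-1\}.\tag{2}$$

The decoys use up whatever freedom the model has to accept outliers.

**Informative outlier mining.** Rule (2) will reject about half of the outliers. We repeat it on those that can still be attacked successfully.

> **Algorithm 1: Decoy training with outlier mining**
>
> **Input:** $k,m,\delta,\varepsilon$. Set $J=\lceil\log_2(4/\varepsilon)\rceil$, $n_0=\lfloor k(J/2+48)/\delta\rfloor$ and $B_0=\mathcal X$.
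>
> **For** $j=1,\dots,J$:
> 1. Draw $N_j=\lfloor 24(3/4)^{J-j}m/\varepsilon\rfloor$ fresh outliers and keep those in $B_{j-1}^\Omega$.
> 2. If fewer than $k-1+m$ are kept, set $B_j=B_{j-1}$.
> 3. Otherwise apply (2) to the first $k-1+m$ of them and $n_0$ fresh ID examples. Call the result $A_j$, and set $B_j=B_{j-1}\cap A_j$.
>
> **Output:** $B_J$.

## 4 Theoretical Analysis

**Results overview.** We first determine $F(n)$ and evaluate the dimension that governs it. We then ask how large and how clean the pool has to be. All proofs are in Appendix A.

### 4.1 Setup

**Line-up dimension.** For a finitely supported distribution $\mu$ on $(k,m)$-configurations, let $p_i(\mu)$ be the best success probability of an observer in the $i$-th line-up. Define

$$\mathrm{adv}(k,m)=(m+1)\inf_\mu\max_i p_i(\mu),$$

with value $\infty$ if there are no configurations. The *line-up dimension* is

$$t(\mathcal H,\Omega)=\sup\Big\{k\ge1:\ \liminf_{m\to\infty}\mathrm{adv}(k,m)<\infty\Big\},$$

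where $\sup\emptyset=0$. Dropping $(z_k,x_k)$ only removes information from the observer, so the condition holds for all $k\le t$.

**Grid rank.** A *$k\times K$ grid* is an array of points with $k$ rows and $K$ columns that has the following property. For every choice of one point per row, some $h\in\mathcal H$ contains the chosen points and is disjoint from $\Omega(x)$ for all other points $x$ of the array. The *grid rank* $g(\mathcal H,\Omega)$ is the supremum of the $k$ for which such grids exist for all $K$. We write $g(\mathcal H)$ when there is no attack.

**Fitting score.** For $w\sim U^k$ and $y\sim U^m$ independent, let

$$Z=\max_{h\in\mathcal H}\big(|w\cap h^\Omega|-|y\cap h^\Omega|\big),\qquad \Phi(k,m)=\sup_U\frac{\mathbb E Z}{k}.$$

This measures how well the class fits $k$ randomly relabeled outliers against $m$ others.

### 4.2 Learning with Unlimited Auxiliary Data

**Theorem 1 (What outliers cannot replace).** *For every class $\mathcal H$, attack $\Omega$ and $n\ge1$, with $t=t(\mathcal H,\Omega)$,*

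$$\frac{\min\{t-1,\ n+1\}}{e\,(n+1)}\ \le\ F(n)\ \le\ \frac{t}{n+1}.$$

*For finite $t$, detector (1) attains the upper bound.*

For $2\le t<\infty$ and $\delta<1/e$, the number of ID examples needed is therefore between $(t-1)/(e\delta)-1$ and $t/\delta$. Outliers can pay for the entire dependence on $\varepsilon$.

**Theorem 2 (Values of the line-up dimension).**

- **(a)** *Always $g(\mathcal H,\Omega)\le t(\mathcal H,\Omega)\le g(\mathcal H^\Omega)$. In particular, $t=g(\mathcal H)$ when there is no attack.*
- **(b)** *Let $\mathcal H=\{h_\theta:\theta\in\mathbb R^W\}$, with $W\ge1$, be a family definable in an o-minimal expansion of the real field. Then $t(\mathcal H,\Omega)\le2W$ for every attack, definable or not.*
- **(c)** *For every $d\ge2$ there is a class on $\mathbb R$ of VC dimension $d$ with $t\le1$ under no attack, and $t=d$ under the attack $\Omega(x)=[x-1,x+1]$.*
- **(d)** *There are $\mathcal H$ and $\Omega$ with $t(\mathcal H,\Omega)\le1$ and $g(\mathcal H^\Omega)=\infty$.*

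In part (c), $1/\delta$ ID examples suffice against natural outliers, while order $d/\delta$ are needed against attacked ones. This happens although the ID inputs are never perturbed. Parts (c) and (d) also show that neither bound in (a) characterizes robust detection.

Part (b) covers every fixed architecture built from arithmetic, ReLU, sigmoid and softmax gates, since the real exponential field is o-minimal [31, 22]. Such a model needs at most $2W/\delta$ ID examples, whatever its depth.

**Remark.** For the Euclidean balls in $\mathbb R^d$ used in [7], and any norm-ball attack, we get $\lfloor d/2\rfloor\le t\le2d+2$ (Appendix A.2). Without further assumptions, outliers save only a constant factor for this class.

### 4.3 Learning with Informative Outlier Mining

We now fix the size of the pool and allow it to contain ID data.

**Theorem 3 (Finite and contaminated pools).** *There are absolute constants $c,C>0$ such that the following holds for all $\mathcal H$ and $\Omega$, all integers $k\ge16$ and $m\ge Ck$, and all $\delta,\varepsilon\in(0,c]$.*

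- **(a)** *If $\Phi(k,m)\le1/4$, then Algorithm 1 achieves $(\delta,\varepsilon)$ with*
$$n\le \frac{Ck\log^2(1/\varepsilon)}{\delta},\qquad N\le\frac{96m}{\varepsilon},\qquad \nu=\frac{\varepsilon k}{8m}.$$
- **(b)** *If $\Phi(k,m)>1/4$ and there is no attack, then no learner with $n\le ck/\delta$ achieves $(\delta,\varepsilon)$ in either of these cases:*
  1. *$N\le cm/\varepsilon$ and $\nu=0$;*
  2. *$N$ is arbitrary and $\nu=C\varepsilon k/m$.*

So, without attack, one test on imbalanced random labels governs the ID sample size, the pool size and the tolerable contamination.

As an example, let $\mathcal H_{D,L}$ consist of the sets $\{x\in\mathbb R^D:\psi(x)\ge0\}$, where $\psi$ is a fully connected ReLU network with $L$ hidden layers. The width is a sufficiently large absolute constant.

**Corollary 4 (Outliers can pay for depth).** *Let $L_0\le L\le D$, where $L_0$ is an absolute constant. Assume there is no attack, fix $\varepsilon\le c$, and let $\delta\le c$. With $N=KDL$ outliers and $K\ge K_0(\varepsilon)$, the least $n$ that achieves $(\delta,\varepsilon)$ for $\mathcal H_{D,L}$ is*

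$$\Theta_\varepsilon\!\left(\frac D\delta\Big(1+\frac{L}{\log K}\Big)\right).$$

A pool exponential in the depth is thus necessary and sufficient to remove depth from the ID cost.

## 5 Related Work

**OOD detection.** Outlier exposure is due to Hendrycks et al. [20]. ATOM [7] and POEM [24] analyze mining in specific data models. Fang et al. [13] study learnability when only ID data is available.

**Unequal sample sizes.** Classical PAC bounds are stated in terms of the VC dimension [11, 18]. The same is true of the minority-class bounds of Aghbalou et al. [1]. Kalan and Kpotufe [21] obtain VC-type rates for Neyman–Pearson classification when one distribution is known, for learners that output a member of the class. Helmbold, Littlestone and Long [19] trade one type of mistake for the other in online learning, which anticipates the logarithmic exchange rate in Corollary 4. Our results concern the two sample sizes separately, for each class.

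**Adversarial robustness.** Cullina et al. [9] analyze robust learning through a class like $\mathcal H^\Omega$. Montasser et al. [25] and Hanneke and Shaeiri [17] bound the total sample size through the VC dimension.

The closest precedent for Theorem 1 is the global one-inclusion graph of Montasser, Hanneke and Srebro [26], which characterizes robust learning from a single sample. Our line-up game can be viewed as an asymmetric dual of their orientation problem. The union over subsets in (1) follows the list learner of Brukhim et al. [3].

**Random labels and hard example mining.** Random labels have been used for prediction [4] and for certifying generalization [14]. Goel et al. [15] use the probability of shattering random points as a potential. The outer loop of Algorithm 1 is a cascade in the style of Viola and Jones [30].

**Model theory.** Grids are a one-formula version of the patterns that define dp-rank [28]. The induction behind Theorem 2(b) is that of vertical decomposition [6], and its conclusion is a form of strong honest definitions [8].

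## 6 Conclusion

In the realizable, distribution-free setting, the line-up dimension measures the ID data that a robust detector still needs when outliers are free. It depends on the attack and can be far below the VC dimension. For finite pools, our lower bound covers only the case without attack, and a factor $\log^2(1/\varepsilon)$ separates it from the upper bound. Our results concern sample size. We make no claim about running time.

# Supplementary Material

## A Theoretical Analysis

The *trace* of a set $h$ on a list $v_1,\dots,v_M$ is $\{j:v_j\in h\}$.

### A.1 Learning with Unlimited Auxiliary Data

**Proof of Theorem 1, upper bound.** Assume $t<\infty$ and let $k=t+1$, so that $\mathrm{adv}(k,m)\to\infty$. Fix $\varepsilon>0$, put $B=k^2n^{k-1}/\varepsilon$, and choose $m$ with $\mathrm{adv}(k,m)\ge B$. We claim that a single observer satisfies

$$\sum_{i=1}^k s_i(z_{-i},x_i,y)\ge\frac B{m+1}\quad\text{for every configuration.}\tag{3}$$

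An observer assigns a distribution on positions to each possible input. The observers therefore form a product of simplices, which is compact. The left side of (3) is linear in finitely many coordinates.

Against any distribution on a finite set of configurations, some observer makes the left side at least $B/(m+1)$ in expectation. By the minimax theorem [27], some observer satisfies (3) on that whole finite set. Compactness gives the claim.

Use this observer in (1), with $N=m$ and $\tau=B/(k(m+1))$.

*False positives.* Let $x\sim U$ be fresh. For fixed $i$ and $R$, exchangeability of $x,y_1,\dots,y_m$ gives $\mathbb E\,s_i(R,x,y)=1/(m+1)$. So $s_i(R,x,y)\ge\tau$ has probability at most $k/B$. If $x\in A^\Omega$, this inequality holds for one of at most $kn^{k-1}$ pairs $(i,R)$. Hence $\mathbb E\,\mathrm{FPR}\le\varepsilon$.

*False negatives.* Draw $n+1$ ID examples. Call one *missed* if it is rejected by the detector built from the other $n$ and from $y$. Suppose $k$ of them, $z_1,\dots,z_k$, are missed. Taking $R=z_{-i}$ in (1), we find for each $i$ a point $x_i$ with $z_i\in\Omega(x_i)$ and $s_i(z_{-i},x_i,y)<\tau$. These points form a configuration, witnessed by $h^*$, that violates (3). So at most $t$ examples are missed, and exchangeability gives $\mathbb E\,\mathrm{FNR}\le t/(n+1)$. ∎

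**Proof of Theorem 1, lower bound.** Let $k=\min\{t,n+2\}$. We may assume $k\ge2$. There is a constant $B$ such that, for arbitrarily large $m$, some $\mu$ has $p_i(\mu)\le B/(m+1)$ for all $i$. Suppose a learner with $N$ outliers achieves $(\delta,\varepsilon)$.

Draw a configuration from $\mu$, and let $U$ be uniform on the list $y$. Let $P$ choose each index $i\in\{2,\dots,k\}$ with probability $1/(n+1)$, choose index 1 otherwise, and return the corresponding $z_i$.

For $i\ge2$, let $P_i$ be this distribution conditioned on not choosing index $i$. It depends only on $z_{-i}$, and both $(P,U)$ and $(P_i,U)$ are instances. Let $q_i$ be the probability, also over $\mu$, that the learner accepts $z_i$ when trained on $(P_i,U)$.

Index $i$ is absent from $n$ draws with probability $(1-\frac1{n+1})^n\ge1/e$. Therefore

$$\delta\ge\frac1{e(n+1)}\sum_{i=2}^k(1-q_i).\tag{4}$$

Consider the following observer. It trains the learner on $n$ draws from $P_i$ and $N$ uniform draws from the line-up. It then points to a uniformly random entry that lies in $A^\Omega$, if there is one.

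With probability at least $1-N/(m+1)$, independently of the configuration, it never draws the entry $x_i$. Given this, it has trained on $(P_i,U)$. By Markov's inequality, more than $\sqrt\varepsilon\,m$ of the $y_j$ lie in $A^\Omega$ with probability at most $\sqrt\varepsilon$. Also, $z_i\in A$ implies $x_i\in A^\Omega$. Hence

$$\Big(1-\frac N{m+1}\Big)\frac{q_i-\sqrt\varepsilon}{\sqrt\varepsilon\,m+1}\le\frac B{m+1}.$$

As $m\to\infty$, this gives $q_i\le(B+1)\sqrt\varepsilon+o(1)$. By (4),

$$\delta\ge\frac{(k-1)\big(1-(B+1)\sqrt\varepsilon\big)}{e(n+1)}.$$

The bound does not depend on $N$. Let $\varepsilon\to0$. ∎

### A.2 Evaluating the Line-up Dimension

We use one tool for lower bounds and one for upper bounds.

**Lemma 5.** *Fix $k$ and $B$. Suppose that for every $\eta>0$ there are a finitely supported distribution $U_0$ and a finitely supported random tuple $(x_1,z_1,\dots,x_k,z_k,h)$, with $h\in\mathcal H$, such that*

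- *always $z_i\in h\cap\Omega(x_i)$ for all $i$, and $U_0(h^\Omega)\le\eta$;*
- *for each $i$, the law of $x_i$ given $z_{-i}$ is at most $B\,U_0$.*

*Then $t\ge k$.*

*Proof.* Given $m$, take $\eta=1/(2m)$ and draw $y\sim U_0^m$ independently. If $x_i$ were an independent draw from $U_0$, every observer would succeed with probability exactly $1/(m+1)$. The true law of $(z_{-i},x_i,y)$ is at most $B$ times that law, so the success probability is at most $B/(m+1)$.

With probability at least $1/2$, no $y_j$ lies in $h^\Omega$. Conditioning on this event gives a distribution on configurations, and shows $\mathrm{adv}(k,m)\le2B$. ∎

**Lemma 6.** *Let $s\ge1$. Suppose there is a finite set $\Sigma$ of maps from $\mathcal X^s$ to subsets of $\mathcal X$ with this property: for every $h\in\mathcal H$ and nonempty finite $S\subseteq h$, some $\sigma\in\Sigma$ and $R\in S^s$ satisfy $S\subseteq\sigma(R)\subseteq h$. Then $t(\mathcal H,\Omega)\le s$ for every $\Omega$.*

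*Proof.* Let $k>s$. The observer picks a random $\sigma\in\Sigma$ and a random $s$-tuple $R$ from $z_{-i}$. It points to the first entry of the line-up in $\sigma(R)^\Omega$, if there is one.

In any configuration, apply the hypothesis to $S=\{z_1,\dots,z_k\}$. The resulting $R$ omits some index $i$, and $x_i$ is the only entry of the $i$-th line-up in $\sigma(R)^\Omega$. So the $k$ success probabilities sum to at least $1/(|\Sigma|k^s)$, whatever $m$ is. Hence $\mathrm{adv}(k,m)\to\infty$. ∎

**Proof of Theorem 2(a).** Given a $k\times K$ grid, let $U_0$ be uniform on it. Choose $x_i=z_i$ uniformly from row $i$, independently for each $i$. Lemma 5 applies with $B=k$ and $\eta=1/K$. This proves $g(\mathcal H,\Omega)\le t$.

For the other inequality, let $1\le k\le t$. Take $B$, a large $m$ and $\mu$ with $p_i(\mu)\le B/(m+1)$ for all $i$.

*Step 1: pruning.* A *view* $V$ is an input of the observer. Let $\mu(V,p)$ be the probability that the game with the index $i$ of $V$ produces $V$ with $x_i$ in position $p$. The best observer names the likeliest position, so

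$$\sum_V\max_p\mu(V,p)\le\frac{kB}{m+1}.$$

Put $\rho=1/(2kB)$ and start from the support of $\mu$. Call position $p$ of $V$ *live* if some remaining configuration can produce $V$ with $x_i$ at $p$. Reordering the line-up does not change the number of live positions.

While some view has at least one but fewer than $\rho(m+1)$ live positions, delete all remaining configurations that can produce it. Their mass is at most $\rho(m+1)\sum_{V'}\max_p\mu(V',p)$, where $V'$ ranges over the distinct reorderings of that view. No view is charged twice, so at most half of the mass is deleted.

A nonempty family remains, and each of its views has at least $\rho(m+1)$ live positions.

*Step 2: exchanging.* Fix a remaining configuration and call its outliers $y_1,\dots,y_m$ *original*. For $i=1,\dots,k$ in turn, form the $i$-th line-up of the current configuration and choose a live position that holds an original entry. Move to a remaining configuration that produces this view with $x_i$ at that position.

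This move keeps $z_{-i}$ and replaces $z_i$ by a perturbation of the chosen entry. The new outliers are the rest of the line-up. At most $k$ entries of any of these line-ups are not original, so for large $m$ each step has at least $\rho m/2$ choices.

After $k$ steps, some $h^\Omega$ contains the $k$ chosen entries and no other original entry. Hence at least $(\rho m/2)^k/k!$ of the $k$-subsets of $[m]$ are traces of $\mathcal H^\Omega$ on $y$.

Erdős [12] proved that, for fixed $k$, $K$ and $\kappa>0$ and large $m$, every $k$-uniform hypergraph with $m$ vertices and at least $\kappa m^k$ edges contains a complete $k$-partite hypergraph with parts of size $K$. These parts are the rows of a grid for $\mathcal H^\Omega$. So $g(\mathcal H^\Omega)\ge k$. ∎

**Proof of Theorem 2(b).** We use uniform finiteness [23, 10]: in a definable family of subsets of $\mathbb R$, each member is a union of boundedly many intervals, where points count as intervals.

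We prove the hypothesis of Lemma 6, with $s=2W$, by induction on $W$. For the induction we allow definable families $h_{\theta,b}$ with an extra parameter vector $b$. The maps $\sigma$ receive $b$ as an input, and their number must not depend on it. For $W=0$, take $\sigma=h_b$.

Let $\theta=(\theta',u)$ with $u\in\mathbb R$, and put

$$E(z)=\{u':z\in h_{(\theta',u'),b}\}.$$

For $z\in S$, let $I_z$ be the connected component of $E(z)$ that contains $u$. Finitely many intervals with a common point have the same intersection as two of them. So

$$I:=\bigcap_{z\in S}I_z=I_{z'}\cap I_{z''}\quad\text{for some }z',z''\in S.$$

Set $h'=\{z:I\subseteq E(z)\}$. Then $S\subseteq h'$, and $h'\subseteq h_{\theta,b}$ because $u\in I$.

Number the components of $E(z')$ and of $E(z'')$ from left to right. There are boundedly many choices for the numbers of $I_{z'}$ and $I_{z''}$. For each choice, $h'$ belongs to a definable family with parameter $\theta'\in\mathbb R^{W-1}$ and extra parameter $(b,z',z'')$. Applying the induction hypothesis to each of these families uses $2(W-1)$ further points of $S$. Lemma 6 finishes the proof. ∎

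**Proof of Theorem 2(c).** Fix $M$. Split $v$ vertices into $M$ color classes of equal size, and include each edge independently with probability $p=v^{-1/(2d)}$. As $v\to\infty$, the following hold with probability tending to 1.

- There is no complete bipartite subgraph $K_{5d,5d}$. Indeed, the expected number is at most $v^{10d}p^{25d^2}=v^{-5d/2}$.
- Every set of $j\le d-1$ vertices has $(1\pm\frac13)\,vp^j/M$ common neighbors of each color. This follows from the Chernoff bound [5] and a union bound, since $vp^j\ge\sqrt v$.

Choose one such graph for each $M$. Give every color of every graph its own *center* in $3\mathbb Z$. Place the vertices of that color at distinct points within distance 1 of the center. Let $\mathcal H$ consist of all cliques with at most $d$ vertices, including the empty one.

The second property shows that $d$-cliques exist, so the VC dimension is $d$. Two rows of a grid with $5d$ columns would form a $K_{5d,5d}$. So $g(\mathcal H)\le1$, and part (a) gives $t\le1$ without attack.

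Under the attack, let $(z_1,\dots,z_d)$ be a uniformly random ordered $d$-clique $h$ of the $M$-th graph. Let $x_i$ be the center of the color of $z_i$, and let $U_0$ be uniform on the $M$ centers. Then $U_0(h^\Omega)\le d/M$. Given $z_{-i}$, the vertex $z_i$ is uniform among their common neighbors, so the law of $x_i$ is at most $2U_0$. Lemma 5 gives $t\ge d$. Lemma 6, with $\sigma(R)$ the set of entries of $R$, gives $t\le d$. ∎

**Proof of Theorem 2(d).** Let $\mathcal X$ consist of the finite sequences of positive integers, together with separate symbols $[j,l]$ for $j,l\ge1$. Each $h\in\mathcal H$ is the set of prefixes of one sequence. The attack fixes sequences, and $\Omega([j,l])$ consists of $[j,l]$ and all sequences of length $j$ that end in $l$.

Lemma 6 applies with $s=1$: take the prefixes of the longest member of $S$. For the sequence $(l_1,\dots,l_k)$, the symbols in $h^\Omega$ are exactly $[1,l_1],\dots,[k,l_k]$. So $\mathcal H^\Omega$ has grids of every size. ∎

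**Balls.** Part (b) gives $t\le2d+2$. For the lower bound, let $k=\lfloor d/2\rfloor$ and take $k$ mutually orthogonal planes. Let row $i$ consist of $K$ points on the unit circle of the $i$-th plane.

Choose one point per row, and let $q$ be their sum. Every array point $x$ satisfies $\|x-q\|^2=1+k-2\langle x,q\rangle$. This equals $k-1$ for the chosen points and is larger for the others. So some ball contains the chosen points and has positive distance from the rest. After rescaling, all these distances exceed the reach of the attack. Part (a) gives $t\ge k$.

### A.3 Learning with Informative Outlier Mining

**Lemma 7.** *Suppose $\Phi(k,m)\le1/4$. On an instance with contamination $\nu$, rule (2) with $n_0$ ID examples satisfies*

$$\mathbb E\,\mathrm{FNR}\le\frac{k/2+4m\nu}{n_0+1},\qquad \mathbb E\,\mathrm{FPR}\le\frac12+\frac{2m\nu}k.$$

*Proof.* Let $b^*=|y\cap (h^*)^\Omega|$, so that $\mathbb E b^*\le m\nu$. In each part we add a fresh point to the training data and call the new objective $f^+$. For a maximizer $\hat h$ of $f^+$, let $a$ and $b$ count the decoys and the entries of $y$ that lie in $\hat h^\Omega$. There are at most $k$ decoys, so $\mathbb E(a-b)\le k/4$.

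*False negatives.* Add $z\sim P$ to $S$. If $z\notin A$, every $h\ni z$ has $f^+(h)\le\max f-1$, so no maximizer of $f^+$ contains $z$. By exchangeability, $(n_0+1)\,\mathbb E\,\mathrm{FNR}$ is at most the expected number $r$ of ID examples outside $\hat h$. Comparing $\hat h$ with $h^*$ gives

$$n_0+1-r+2a-4b\ge n_0+1-4b^*.$$

So $r\le2(a-b)+4b^*$, which proves the first bound.

*False positives.* Add $x\sim U$ as the $k$-th decoy. If $x\in A^\Omega$, some $h$ with $x\in h^\Omega$ has $f^+(h)\ge\max f+1$. Then every maximizer $h$ of $f^+$ has $x\in h^\Omega$. By exchangeability, $k\,\mathbb E\,\mathrm{FPR}\le\mathbb E a$. Comparing with $h^*$ gives $n_0+2a-4b\ge n_0-4b^*$. Hence

$$a=2(a-b)+(2b-a)\le2(a-b)+2b^*,$$

which proves the second bound. ∎

**Proof of Theorem 3(a).** Let $m_0=k-1+m$, so that $m\le m_0\le2m$, and let $u_j=U(B_j^\Omega)$. Condition on the first $j-1$ epochs and write $u=u_{j-1}$. If $u=0$, nothing more changes. Otherwise, given that epoch $j$ trains, its outliers are independent draws from $U$ conditioned on $B_{j-1}^\Omega$. This distribution has contamination at most $\nu/u$.

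We use the inequality

$$u\,\Pr[\mathrm{Bin}(N_j,u)<m_0]\le \frac{m_0}{N_j+1}.$$

Its left side is the probability that, among $N_j+1$ trials, the last succeeds and at most $m_0$ succeed in total. The bound follows by symmetry.

When the epoch trains, $B_j^\Omega\subseteq B_{j-1}^\Omega\cap A_j^\Omega$. Lemma 7 therefore gives

$$\mathbb E u_j\le\frac12\mathbb E u_{j-1}+\frac{2m\nu}k+\frac\varepsilon{12}\Big(\frac43\Big)^{J-j}.$$

Unrolling, $\mathbb E u_J\le2^{-J}+4m\nu/k+\varepsilon/4\le\varepsilon$. Also $N=\sum_jN_j\le96m/\varepsilon$.

By Markov's inequality, epoch $j$ trains with probability at most $\min\{1,N_ju/m\}$. By Lemma 7, it adds at most $(k/2+4\nu N_j)/(n_0+1)$ to the expected FNR. The total is at most $k(J/2+48)/(n_0+1)\le\delta$. Finally, $n\le Jn_0$. ∎

**Proof of Theorem 3(b).** Put $M=k+m$, $s=\lceil k/8\rceil\ge2$ and $\lambda=e^{-128}/4$. Take $C\ge32/\lambda$ and $c$ sufficiently small. Suppose a learner as in the statement achieves $(\delta,\varepsilon)$.

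*Step 1: many small traces.* Some distribution has $\mathbb EZ>k/4$. Since $Z\le k$, we have $\Pr[Z>k/8]>1/7$. By exchangeability, there is a fixed list $v_1,\dots,v_M$ for which this holds when a uniformly random $k$-subset of the list plays the role of $w$.

If $Z>k/8$, some trace of size at most $2k$ contains $s$ indices of that subset. Call an $s$-subset of $[M]$ *good* if it lies in a trace of size at most $2k$. By a union bound, the fraction of good $s$-subsets is at least $\frac17\binom ks^{-1}\ge4^{-k}$.

*Step 2: a random instance.* Let $(i_1,\dots,i_s)$ be a uniformly random good set in random order. Let $T$ be a trace of size at most $2k$ that contains it. Draw $j_0,j_1,\dots$ independently and uniformly from $[M]\setminus T$. Put $\alpha=16\delta$ and $\beta=16\varepsilon/\lambda$.

The distribution $P$ chooses slot $\ell=1$ with probability $1-\alpha$, and otherwise a uniform slot $\ell\in\{2,\dots,s\}$. It returns $v_{i_\ell}$.

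The distribution $U$ returns $v_{j_0}$ with probability $1-\beta$. Otherwise it makes a *rare draw* $v_j$, as follows.

- In case 1, $j$ is uniform on $[M]\setminus T$. We use $j_1,j_2,\dots$ for these draws. There is no contamination.
- In case 2, $j$ is uniform on $[M]$. The contamination is at most $2k\beta/M\le C\varepsilon k/m$.

Let $G$ be the event that all of the following hold.

- (i) In case 1, there are at most $m$ rare draws.
- (ii) More than half of the slots $\ell\in\{2,\dots,s\}$ are never chosen in training and have $v_{i_\ell}\in A$.
- (iii) The trace of $A$ has size at most $\lambda M$.

By Markov's inequality, the three failure probabilities are at most

$$\frac{N\beta}m\le\frac18,\qquad 2\Big(\frac{n\alpha}{s-1}+\frac\delta\alpha\Big)\le\frac14,\qquad \frac{2\varepsilon}{\beta\lambda}=\frac18.$$

The last bound uses $|T|\le\lambda M/2$. So $\Pr[G]\ge1/2$.

*Step 3: change of measure.* The event $G$ is determined by $i_1,\dots,i_s,j_0,\dots,j_m$ and by randomness independent of them. Consider the reference law in which these indices are independent and uniform on $[M]$. The density of the true law with respect to it is at most

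$$4^k\cdot2^s\cdot(1-2k/M)^{-(m+1)}\le8^ke^{4k}\le e^{7k}.$$

Under the reference law, the indices in unchosen slots are independent of everything the learner sees. Given (iii), each is accepted independently with probability at most $\lambda$. Condition (ii) requires at least $s/2$ such acceptances. So $G$ has reference probability at most

$$2^s\lambda^{s/2}\le(4\lambda)^{k/16}=e^{-8k}.$$

Hence $\Pr[G]\le e^{-k}$, a contradiction. ∎

### A.4 Deep ReLU Networks

**Lemma 8.** *Assume there is no attack.*

- **(a)** *Suppose $\mathcal H$ has at most $\Pi$ traces on any $k+m$ points. If $m\ge4k$ and $(m/4k)^{k/16}\ge8\Pi$, then $\Phi(k,m)\le1/4$.*
- **(b)** *If $\mathcal H$ has a $k\times K'$ grid and $m\le kK'/4$, then $\Phi(k,m)>1/4$.*

*Proof.* (a) Condition on the $k+m$ points, so that $w$ is a random $k$-subset of them. If $Z>k/8$, some trace $T$ with $|T|>k/8$ has more than half of its indices in $w$. For a fixed $T$, this has probability at most $2^{|T|}(k/m)^{|T|/2}\le(4k/m)^{k/16}$. So $\Pr[Z>k/8]\le1/8$ and $\mathbb EZ\le k/4$.

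(b) Let $U$ be uniform on the grid. Choose a point of $w$ in each row that contains one, and a fixed point in every other row. This choice is independent of $y$. Hence $\mathbb EZ\ge k(1-1/e)-m/K'>k/4$. ∎

**Proof of Corollary 4.** *Upper bound.* The network has $W=\Theta(D)$ parameters. Its decision on one input is determined by the signs of $2^{O(L)}$ polynomials of degree at most $L+1$ in the parameters, one for each unit and activation pattern.

Any $q\ge W$ polynomials of degree at most $r$ in $W$ variables have at most $(8erq/W)^W$ sign patterns [29, 16]. With $m=\lfloor\varepsilon N/96\rfloor$, the number $\Pi$ of traces on $2m$ points therefore satisfies $\log\Pi=O(D(L+\log K))$.

Let $k=\lceil C_1D(1+L/\log K)\rceil$ for a large constant $C_1$. For $K\ge K_0(\varepsilon)$ we have $m/4k\ge\sqrt K$, so

$$\frac k{16}\log\frac m{4k}\ge\frac{C_1}{32}D(L+\log K)\ge\log(8\Pi).$$

Apply Lemma 8(a) and Theorem 3(a).

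*Lower bound.* Let $b=\lceil2\log_2K\rceil$ and $\ell=\max\{1,\lfloor c_1L/b\rfloor\}$ for a small constant $c_1$. Consider the inputs $(e_i,j,v)\in\mathbb R^{D-2}\times\mathbb R^2$, where $e_i$ is a basis vector and $j,v$ are integers with $1\le j\le\ell$ and $0\le v<2^b$. We claim that they form a grid with rows $(i,j)$ and columns $v$. Suppose column $v_{ij}$ is chosen in row $(i,j)$.

If $\ell=1$, a first-layer weight supplies $v_{i1}$. The network outputs $\mathrm{ReLU}(1-|v-v_{i1}|)-\frac12$.

If $\ell>1$, we use bit extraction as in [2]. A first-layer weight supplies the number $u\in[0,1)$ whose $\ell b$ binary digits spell $v_{i1},\dots,v_{i\ell}$. Its leading bit is

$$2^{\ell b}\big(\mathrm{ReLU}(u-\tfrac12+2^{-\ell b})-\mathrm{ReLU}(u-\tfrac12)\big).$$

Replacing $u$ by $2u$ minus this bit exposes the next one. In this way the network recovers each $v_{ij'}$ in turn, and it outputs

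$$\sum_{j'\le\ell}\mathrm{ReLU}\big(1-|j-j'|-|v-v_{ij'}|\big)-\tfrac12 .$$

This needs constant width and $O(\ell b)\le L$ layers. The stored values are nonnegative, so spare layers can copy them. In both cases the output is nonnegative exactly when $v=v_{ij}$, which proves the claim.

Put $k=(D-2)\ell=\Theta(D(1+L/\log K))$ and $m=k2^b/4$. Then $m$ is at least a constant times $DLK^2/\log K$. For $L\ge L_0$ and $K\ge K_0$, we get $k\ge16$, $m\ge Ck$ and $N\le cm/\varepsilon$. Lemma 8(b) and Theorem 3(b) give $n>ck/\delta$. ∎
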